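# A short proof of the Han–Neumann convergence theorem for the Nelder–Mead simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Neumann studied the standard Nelder–Mead method for $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x$ on $\mathbb R^n$ when the origin is a vertex of the initial simplex. They proved convergence under two assumptions: each new vertex becomes the second best, and infinitely many contractions occur. We prove their theorem in a few lines from the triangle inequality. A separate argument shows that, for the same function and any nondegenerate initial simplex with a vertex at the origin, both assumptions can be dropped and the rate of convergence lies in $[2^{-1/n},1)$.

*Keywords:* Nelder–Mead method; Contraction; Rate of convergence; Effect of dimensionality

*AMS Subject Classification:* 90C56; 65K05

## 1. Introduction

The simplex method of Nelder and Mead [8] seeks a solution of

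$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)$$

by comparing values of $f$ at $n+1$ points. Its convergence theory is limited even for convex functions. For strictly convex functions with bounded level sets, Lagarias *et al.* [6] prove convergence to the minimizer when $n=1$, and convergence of the simplex diameters to zero when $n=2$. McKinnon [7] shows that for $n=2$ the simplices may converge to a nonminimizing point. Lagarias, Poonen and Wright [5] prove convergence for $n=2$ when expansions are forbidden and $f$ is $C^2$, with bounded level sets and a positive definite Hessian.

To explain why the method slows down in high dimensions, Han and Neumann [3] consider

$$f(\mathbf x)=\|\mathbf x\|^2,\qquad S_0=[\mathbf 0,\mathbf v_1,\ldots,\mathbf v_n], \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $S_0$ is the initial simplex. Their convergence theorem [3, Theorem 3.3] says that the simplices tend to the origin if each new vertex becomes the second best and there are infinitely many contractions. The proof writes the iteration in matrix form, constructs a quadratic Lyapunov function, sums its decrements, and derives a contradiction.

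The shortest earlier route to this theorem that we know is through Gao and Han [2]. They show that, for uniformly convex $f$, an expansion or contraction lowers the sum of the vertex values by an amount bounded below in terms of the simplex diameter. The theorem follows by establishing this estimate and summing it over the iterations.

In this paper, we give a direct proof that needs no Lyapunov function, uniform convexity, or diameter estimate. The centroid is an average of $n$ points, one of which is the origin. A contraction point is therefore shorter than the worst vertex by a fixed factor. The argument is a quantitative form of the convexity observation used in ref. [6, Lemma 3.5] to exclude shrink steps.

Section 2 recalls the method. The new proof is in Section 3.1 and relies on no other result. Sections 3.2 and 3.3 are supplements: for problem (1), they remove the two assumptions and prove that the rate of convergence tends to $1$ as $n\to\infty$, as Han and Neumann expected. Section 4 contains final remarks.

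## 2. The Nelder–Mead simplex method

We use the version of the method in ref. [3], with the standard parameters. A simplex $S=[\mathbf v_0,\ldots,\mathbf v_n]$ has affinely independent vertices; that is, it is nondegenerate. As in ref. [5], we describe the two contractions together.

ONE ITERATION

1. *Sort.* Order the vertices so that $f(\mathbf v_0)\le\cdots\le f(\mathbf v_n)$, and put
$$\bar{\mathbf v}=\frac1n\sum_{i=0}^{n-1}\mathbf v_i,\qquad \mathbf v_{\rm r}=2\bar{\mathbf v}-\mathbf v_n .$$
2. *Reflection.* If $f(\mathbf v_0)\le f(\mathbf v_{\rm r})<f(\mathbf v_{n-1})$, replace $\mathbf v_n$ by $\mathbf v_{\rm r}$.
3. *Expansion.* If $f(\mathbf v_{\rm r})<f(\mathbf v_0)$, replace $\mathbf v_n$ by the better of $\mathbf v_{\rm r}$ and $3\bar{\mathbf v}-2\mathbf v_n$, taking $\mathbf v_{\rm r}$ in a tie.
4. *Contraction.* If $f(\mathbf v_{\rm r})\ge f(\mathbf v_{n-1})$, let $\mathbf z=\mathbf v_{\rm r}$ when $f(\mathbf v_{\rm r})<f(\mathbf v_n)$ (*outside*), and $\mathbf z=\mathbf v_n$ otherwise (*inside*). Put
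$$\mathbf v_{\rm c}=\tfrac12(\bar{\mathbf v}+\mathbf z).$$
If $f(\mathbf v_{\rm c})<f(\mathbf z)$, replace $\mathbf v_n$ by $\mathbf v_{\rm c}$.
5. *Shrink.* If a contraction is tried and rejected, replace each $\mathbf v_i$ by $\frac12(\mathbf v_0+\mathbf v_i)$.

Our arguments do not depend on how ties in the sorting are broken.

## 3. Convergence and the effect of dimensionality

Throughout this section, the method is applied to problem (1), and iteration $k$ takes $S_k$ to $S_{k+1}$. The origin is always the best vertex, so step 3 never applies. Let $\sigma_k$ be the norm of the worst vertex of $S_k$. No step increases this norm, and $S_k$ converges to the minimizer exactly when $\sigma_k\to0$. We write

$$q=1-\frac1{2n}.$$

### 3.1 *Convergence*

Han and Neumann assume that, for all large $k$,

$$S_k=[\mathbf 0,\mathbf v^{(k+n-1)},\ldots,\mathbf v^{(k)}],\qquad 0<f(\mathbf v^{(k+n-1)})<\cdots<f(\mathbf v^{(k)}). \tag{2}$$

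Thus iteration $k$ discards $\mathbf v^{(k)}$ and creates $\mathbf v^{(k+n)}$. The following is their Theorem 3.3.

**THEOREM 3.1** *Suppose that the simplices generated for problem* (1) *satisfy* (2), *and that infinitely many iterations are inside or outside contractions. Then $\mathbf v^{(k)}\to\mathbf 0$.*

*Proof* The norms $\|\mathbf v^{(k)}\|=\sigma_k$ decrease to a limit $L\ge0$. Suppose that iteration $k$ is a contraction. The centroid is the average of $\mathbf 0$ and $n-1$ vertices of norm at most $\sigma_k$, so $\|\bar{\mathbf v}\|\le(1-1/n)\sigma_k$. Also $\|\mathbf z\|\le\sigma_k$, since $\mathbf z$ is the better of the reflection point and the worst vertex. Hence

$$\|\mathbf v_{\rm c}\|\le\tfrac12\|\bar{\mathbf v}\|+\tfrac12\|\mathbf z\|\le q\,\sigma_k. \tag{3}$$

Thus $\|\mathbf v^{(k+n)}\|\le q\|\mathbf v^{(k)}\|$ for infinitely many $k$. Taking limits gives $L\le qL$, and so $L=0$. ■

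This is the whole proof of the Han–Neumann theorem. The rest of the paper concerns statements beyond it.

### 3.2 *Removing the assumptions*

From now on, we assume neither (2) nor that any contraction occurs. Let $M_k$ be the matrix whose columns are the $n$ vertices of $S_k$ other than the origin. We do not sort these columns: a new vertex takes the column of the vertex that it replaces.

The first lemma is a special case of facts in ref. [6]. We include its proof.

**LEMMA 3.2** *Every iteration is a reflection or a contraction, and*

$$|\det M_{k+1}|\ge\tfrac12|\det M_k|>0 .$$

*Proof* We argue by induction, starting from $\det M_0\ne0$. Suppose that $\det M_k\neq0$ and that a contraction is tried. Then $\mathbf z\ne\mathbf 0$, because $\mathbf z$ is a nontrivial linear combination of the columns of $M_k$. Since $\|\mathbf z\|\ge\|\mathbf v_{n-1}\|$, we have $\|\bar{\mathbf v}\|\le(1-1/n)\|\mathbf z\|$. Therefore $\|\mathbf v_{\rm c}\|\le q\|\mathbf z\|<\|\mathbf z\|$, and the contraction is accepted.

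Consequently, the iteration replaces $\mathbf v_n$ by $(1+\tau)\bar{\mathbf v}-\tau\mathbf v_n$, where $\tau\in\{1,\frac12,-\frac12\}$. As $\bar{\mathbf v}$ lies in the span of the other columns, the determinant is multiplied by $-\tau$. ■

Inequality (3) was derived without using (2). It yields the following estimate for an arbitrary ordering of the new vertices.

**LEMMA 3.3** *If at least $n$ of the iterations $j,\ldots,k-1$ are contractions, then $\sigma_k\le q\sigma_j$.*

*Proof* Call a vertex *long* if its norm exceeds $q\sigma_j$. The simplex $S_j$ has at most $n$ long vertices. Each iteration replaces the worst vertex by a shorter one, so their number never increases. By (3), a contraction at an iteration $i\ge j$ creates a vertex of norm at most $q\sigma_i\le q\sigma_j$. It therefore lowers the number of long vertices, unless that number is already zero. After $n$ contractions, none remains. ■

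It remains to show that contractions must occur. We use Birkhoff's recurrence theorem [1, Chapter 1]: *if $T$ is a continuous map of a nonempty compact metric space into itself, then there are a point $x$ and integers $k_j\to\infty$ such that $T^{k_j}x\to x$.*

**LEMMA 3.4** *There is an integer $N$, depending only on $n$, such that the method applied to problem* (1) *never performs $N$ consecutive reflections.*

*Proof* Reflecting the vertex in column $i$ multiplies $M_k$ on the right by a matrix $R_i$. This matrix agrees with $I$ except in column $i$, which has $-1$ in row $i$ and $2/n$ elsewhere. Let $B$ have diagonal entries $2$ and all other entries $1$. Direct multiplication gives $R_i^{\mathrm T}BR_i=B$. (Up to a scalar, $B$ is the inverse of the matrix $H$ in ref. [3].) Since $B$ is positive definite, every $R_i$ belongs to the compact group

$$K=\{g\in\mathbb R^{n\times n}: g^{\mathrm T}Bg=B\}.$$

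For a word $w=w_1w_2\cdots$ in the letters $1,\ldots,n$, put $g_0=I$ and $g_k=R_{w_1}\cdots R_{w_k}$. Call a word of length $m$ *descending* if some real $n\times n$ matrix $M$ satisfies

$$\|Mg_0\|_F>\|Mg_1\|_F>\cdots>\|Mg_m\|_F, \tag{4}$$

where $\|\cdot\|_F$ is the Frobenius norm. Any block of consecutive letters in a descending word is descending. A run of $m$ reflections gives a descending word of length $m$, because each reflection shortens one column. It suffices to bound the length of descending words.

Suppose that there is no bound. Let $\Omega$ be the set of infinite words all of whose prefixes are descending. It is the intersection of a decreasing sequence of nonempty closed subsets of $\{1,\ldots,n\}^{\mathbb N}$, so it is nonempty and compact. The formula

$$T(w_1w_2\cdots,\;g)=(w_2w_3\cdots,\;gR_{w_1})$$

defines a continuous map of $\Omega\times K$ into itself. Birkhoff's theorem gives a pair $(w,g)$ and integers $k_j\to\infty$ with $gg_{k_j}\to g$, that is, $g_{k_j}\to I$. For this word $w$, set $D_k=g_{k-1}g_{k-1}^{\mathrm T}-g_kg_k^{\mathrm T}$. Then

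$$\sum_{k=1}^{k_j}D_k=I-g_{k_j}g_{k_j}^{\mathrm T}\longrightarrow0. \tag{5}$$

Let $V$ be the linear span of all the $D_k$, and write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm T}Y)$. For each $m\ge1$, choose $M$ satisfying (4) for the prefix of $w$ of length $m$. Then

$$\langle M^{\mathrm T}M,D_k\rangle=\|Mg_{k-1}\|_F^2-\|Mg_k\|_F^2>0,\qquad 1\le k\le m.$$

Projecting $M^{\mathrm T}M$ orthogonally onto $V$ and normalizing, we obtain $G_m\in V$ with $\|G_m\|_F=1$ and $\langle G_m,D_k\rangle>0$ for $k\le m$.

Let $G$ be a limit point of $\{G_m\}$. Then $G\in V$, $\|G\|_F=1$, and $\langle G,D_k\rangle\ge0$ for every $k$. By (5), the partial sums of these nonnegative numbers tend to zero along a subsequence, so all of them vanish. Thus $G$ is orthogonal to $V$, which is a contradiction. ■

### 3.3 *Rate of convergence*

Following ref. [3], we measure the rate of convergence by

$$\rho(S_0,n)=\limsup_{k\to\infty}\,(\sigma_k/\sigma_0)^{1/k}.$$

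**THEOREM 3.5** *For $f(\mathbf x)=\|\mathbf x\|^2$ and every nondegenerate initial simplex with a vertex at the origin, the Nelder–Mead simplices converge to the origin. With $N$ as in Lemma* 3.4,

$$2^{-1/n}\le\rho(S_0,n)\le\Bigl(1-\frac1{2n}\Bigr)^{1/(nN)}<1 .$$

*In particular, $\rho(S_0,n)\to1$ as $n\to\infty$, uniformly over these initial simplices.*

*Proof* By Lemmas 3.2 and 3.4, any $nN$ consecutive iterations include at least $n$ contractions. Lemma 3.3 then gives

$$\sigma_k\le q^{\lfloor k/(nN)\rfloor}\sigma_0,$$

which proves convergence and the upper bound. By Hadamard's inequality and Lemma 3.2,

$$\sigma_k^{\,n}\ge|\det M_k|\ge2^{-k}|\det M_0|.$$

Taking $(nk)$th roots proves the lower bound. ■

For $n\le2$, the convergence assertion also follows from ref. [6]. The lower bound is attained for $n=1$ and $n=2$ by the examples in Claims 3.4 and 3.5 of ref. [3], whose rates are $1/2$ and $\sqrt2/2$.

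Han and Neumann approach the effect of dimensionality through the characteristic equations of a repeated outside or inside contraction. These are

$$\mu^n+\tau=\frac{1+\tau}{n}\,(\mu+\mu^2+\cdots+\mu^{n-1}),\qquad \tau=\pm\tfrac12. \tag{6}$$

They quote the next result from Han, Neumann and Xu [4] as their Theorem 3.6. For completeness, we prove it directly.

**PROPOSITION 3.6** *The moduli of all roots of* (6) *tend uniformly to $1$ as $n\to\infty$.*

*Proof* Fix $0<t<1$, and let $\mu$ be a root. If $|\mu|\le t$, the triangle inequality in (6) gives

$$\frac12-t^n\le\frac{3}{2n(1-t)}.$$

If $|\mu|\ge1/t$, the same inequality follows after dividing (6) by $\mu^n$. It fails for all large $n$, and then $t<|\mu|<1/t$. ■

## 4. Final remarks

The proof of Theorem 3.1 uses only convexity. Let $f$ be any convex function with minimum value $0$, attained at the best vertex. Jensen's inequality gives $f(\mathbf v_{\rm c})\le qf(\mathbf v_n)$ in place of (3). Under the same two assumptions, the same proof shows that $f(\mathbf v^{(k)})\to0$.

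Two questions are not answered here. First, Lemma 3.4 gives no explicit value of $N$, so Theorem 3.5 does not determine the order of $1-\rho(S_0,n)$; it shows that this quantity is positive and at most $(\ln2)/n$. Second, our convergence results require the minimizer to be a vertex, and they do not settle convergence for $\|\mathbf x\|^2$ from a general initial simplex.
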